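\documentclass[12pt,a4paper]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usetikzlibrary{positioning}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\af}{\mathcal{A}}
\newcommand{\sbaf}{\mathcal{SB}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Prem}{\mathit{Prem}}
\newcommand{\Conc}{\mathit{Conc}}
\newcommand{\Sent}{\mathit{Sent}}
\newcommand{\Def}{\mathit{Def}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Coh}{\mathit{Coh}}
\newcommand{\sarg}{\mathit{Arg}_s}
\newcommand{\warg}{\mathit{Arg}_w}
\newcommand{\ad}{\mathit{ad}}
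\newcommand{\co}{\mathit{co}}
\newcommand{\wco}{\mathit{wco}}
\newcommand{\ar}[2]{\langle\{#1\},#2\rangle}

\title{What Doubt Can Explain in Structured Bipolar Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the structured bipolar argumentation frameworks (SBAFs) of M\"uller, Vesic and Yun, an agent may reject a defended argument by doubting a premise. The resulting weakly coherent extensions lie between the complete and the admissible ones. We ask which families of extensions in this gap arise when the attack graph is fixed and the sentences inside the arguments vary. For \emph{transparent} SBAFs, a class that includes all saturated ones, three conditions characterise these families on every finite attack graph. The same families arise from arbitrary monotone notions of support under which the empty set supports nothing. We also translate every transparent SBAF into an abstract framework of linear size whose complete extensions are exactly its weakly coherent extensions, and we show that no such framework need exist without transparency. This answers, in a precise form, a question left open by M\"uller, Vesic and Yun. Whether given verdicts on extensions can be explained by a transparent SBAF under weak coherence is decidable in polynomial time. The problem is NP-complete if transparency is dropped or strong coherence is used. Finally, for a fixed incompatibility relation, we characterise the families of strongly adequate language extensions and, for strongly saturated SBAFs, those of weakly adequate ones.
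\end{abstract}

\noindent Abstract Argumentation; Doubt; Bipolar Argumentation; Structured Argumentation; Realisability

\section{Introduction}

Listeners to a debate often decline an argument to which they have no reply. Complete semantics \cite{Dung} counts this as a mistake, while admissible semantics always permits it. M\"uller, Vesic and Yun \cite{MVY} take a middle course. In their \emph{structured bipolar argumentation frameworks} (SBAFs), an agent may doubt a premise as long as none of the arguments they accept commits them to it. The positions that result, called \emph{weakly coherent}, include all complete extensions and are all admissible.

The premises on which a listener takes an argument to rest are often tacit. What an observer sees is which arguments attack which, and which positions the listener regards as tenable. This raises a question about the content of the theory: \emph{which families of positions between complete and admissible semantics can doubt explain?} If suitable premises could be invented for every family, then no such observation could count against the theory. The following example shows that there are limits.

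\begin{example}\label{ex:museum}
Some friends are planning an outing. They consider $a_1$: ``The trains are running since Ida says so'', $a_2$: ``The museum is open since its website says so'', $a_3$: ``The museum is closed since Tom says so'', and $a_4$: ``Tom's word shows nothing since, according to Ida, he mixes up the museums''.
\begin{center}
\begin{tikzpicture}[node distance=0.8cm,>=stealth,thick]
\node (1) {$a_1$};
\node (2) [right=of 1] {$a_2$};
\node (3) [right=of 2] {$a_3$};
\node (4) [right=of 3] {$a_4$};
\draw[<->] (2) -- (3);
\draw[->] (4) -- (3);
\end{tikzpicture}
\end{center}
The admissible extensions are the subsets of $\{a_1,a_2,a_4\}$, and only the largest is complete. Suppose an agent finds $\emptyset$ tenable but $\{a_1\}$ untenable. Doubt explains this: the agent may take both $a_1$ and $a_4$ to rest on Ida's reliability alone.

Now suppose the agent also finds $\{a_1,a_2\}$ tenable. The only further argument that $\{a_1\}$ defends is $a_4$. So whatever the tacit premises are, $\{a_1\}$ can only be untenable because it commits the agent to $a_4$. But $\{a_1,a_2\}$ inherits this commitment, unless some premise of $a_2$ speaks against the inference in $a_4$ although nobody has put it forward as an objection.
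\end{example}

We call an SBAF \emph{transparent} if it has no silent objections of this kind. Our main result is that transparent SBAFs explain a family of admissible extensions under weak coherence exactly when it satisfies three simple conditions (Theorem~\ref{thm:main}). The attack graph is an arbitrary finite one, and no arguments or attacks are added to it. We call these families \emph{doubt families}.

Doubt families also have a description in Dung's own terms. They are the families containing $\emptyset$ that complete semantics yields after new arguments are added without changing the admissible extensions. For a transparent SBAF, one self-attacking argument per sentence is enough (Theorem~\ref{thm:complete}). This supplies a correspondence between weak coherence and complete semantics, whose existence is left open in \cite[Section~4.1]{MVY}.

Both transparency and the weak reading of support matter. With both, explaining an agent's verdicts is a polynomial-time problem, and dropping either makes it NP-complete (Theorem~\ref{thm:hard}). On the level of sentences, weak adequacy in strongly saturated SBAFs obeys exactly the same three conditions, whereas strong adequacy can produce almost any family of compatible sets (Theorem~\ref{thm:language}).

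Section~\ref{sect:pre} recalls the definitions we need, and Section~\ref{sect:doubt} gives the characterisation. Section~\ref{sect:other} turns to complete semantics, strong coherence and language extensions. Earlier work is discussed in Section~\ref{sect:related}. All proofs are in the appendix.

\section{Preliminaries}\label{sect:pre}

An \emph{abstract argumentation framework} (AF) is a pair $\af=\langle A,\to\rangle$ of a finite set and a binary attack relation on it \cite{Dung}. A set $E\subseteq A$ \emph{defends} $a$ if every attacker of $a$ is attacked by a member of $E$, and $\Def(E)$ is the set of arguments that $E$ defends. The set $E$ is \emph{conflict-free} if there is no attack within it, \emph{admissible} if moreover $E\subseteq\Def(E)$, \emph{complete} if moreover $E=\Def(E)$, and \emph{preferred} if it is a maximal admissible set. We write $\ad(\af)$ and $\co(\af)$ for the admissible and the complete extensions.

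We use three facts from \cite{Dung}. If $E$ is admissible and $E\subseteq E'\subseteq\Def(E)$, then $E'$ is admissible (the \emph{fundamental lemma}). Preferred extensions are complete. Any two complete extensions have a greatest lower bound in $\langle\co(\af),\subseteq\rangle$.

Every conflict-free set has a largest admissible subset, namely the union of its admissible subsets. For admissible $E$ and $E'$, we write $E\sqcap E'$ for the largest admissible subset of $E\cap E'$. When $\to$ is symmetric, all conflict-free sets are admissible and $\sqcap$ is intersection.

The remaining definitions restate those of \cite{MVY}.

\begin{definition}[SBAF]
A language consists of a set of sentences, a symmetric incompatibility relation $\perp$ on it, and a partial function $n$ that assigns sentences to arguments as their names. An argument is a pair $a=\langle\Prem(a),\Conc(a)\rangle$ of a finite non-empty set of sentences and a sentence. We put $\Sent(a)=\Prem(a)\cup\{\Conc(a)\}$ and $\Sent(E)=\bigcup_{a\in E}\Sent(a)$. An undercutter of $a$ is a sentence incompatible with $n(a)$. The minimal argument $m_s=\ar{s}{s}$ is required to have no undercutters.

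An SBAF $\sbaf$ is given by a language and a finite set $A$ of arguments. In it, $a\to b$ if $\Conc(a)$ is incompatible with a sentence of $b$ or is an undercutter of $b$. A set $E\subseteq A$ supports $a$ if $\Prem(a)\subseteq\Sent(E)$.
\end{definition}

An SBAF is \emph{saturated} if $A$ contains $m_s$ or $m_t$ whenever $s,t\in\Sent(A)$ are incompatible, and contains $m_u$ whenever $u\in\Sent(A)$ is an undercutter of an argument in $A$. It is \emph{strongly saturated} if this holds with ``$m_s$ and $m_t$''.

\begin{definition}[Coherence]
A set $E\subseteq A$ strongly forces $a\in A\setminus E$ if $E$ supports $a$ and $\Sent(E)$ contains no undercutter of $a$. It weakly forces $a$ if it also defends $a$. An admissible set is strongly (resp.\ weakly) coherent if it strongly (resp.\ weakly) forces no argument. We write $\wco(\sbaf)$ for the weakly coherent extensions.
\end{definition}

A set $S\subseteq\Sent(A)$ is \emph{compatible} if $s\perp t$ holds for no $s,t\in S$. For such an $S$, let $\sarg(S)$ consist of the arguments that have all their premises and none of their undercutters in $S$. Let $\Init(S)$ be the largest admissible subset of the conflict-free set $\{a\in\sarg(S)\mid\Sent(a)\subseteq S\}$. Finally, let $\warg(S)$ be the least fixpoint including $\Init(S)$ of the map $E\mapsto\sarg(S)\cap\Def(E)$.

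\begin{definition}[Adequacy]
A compatible set $S\subseteq\Sent(A)$ is strongly adequate if $\sarg(S)$ defends its members and $\Sent(\sarg(S))\subseteq S$. It is weakly adequate if $\Sent(\warg(S))\subseteq S$.
\end{definition}

In our constructions, different symbols denote different sentences, names are new sentences, and the only incompatibilities are those stated.

\section{Explaining Positions by Doubt}\label{sect:doubt}

We first say which frameworks count as explanations and then determine what they explain.

\subsection{Frameworks}

\begin{definition}[Instantiation, Transparency]
An SBAF instantiates an AF $\af$ if its arguments and attacks form $\af$, up to a renaming of arguments that we leave implicit.

An SBAF is transparent if $m_u\in A$ for every sentence $u$ that is both a premise of an argument in $A$ and an undercutter of an argument in $A$.
\end{definition}

Transparency is a mild requirement. It holds in all saturated SBAFs, in all SBAFs without undercutters, and whenever undercutters occur only as conclusions.

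\begin{example}\label{ex:inst}
The AF of Example~\ref{ex:museum} is instantiated by $a_1=\ar{p}{c_1}$, $a_2=\ar{u}{c_2}$, $a_3=\ar{q}{c_3}$ and $a_4=\ar{p}{c_4}$, with $c_2\perp c_3$ and $c_4\perp n(a_3)$. This SBAF is transparent. Its weakly coherent extensions are $\emptyset$, $\{a_2\}$, $\{a_1,a_4\}$ and $\{a_1,a_2,a_4\}$. If we add $u\perp n(a_4)$, the attacks stay the same, transparency is lost, and $\{a_1,a_2\}$ becomes weakly coherent.
\end{example}

Support in SBAFs only checks whether the premises of an argument literally occur among the accepted sentences. One might expect richer notions, based for instance on logical consequence, to explain more. To compare them, we use the following abstraction.

\begin{definition}[Commitment Operator]
A commitment operator on $\af=\langle A,\to\rangle$ is a $\subseteq$-monotone function $g:2^A\to2^A$ with $g(\emptyset)=\emptyset$. We put
\[\Coh(\af,g)=\{E\in\ad(\af)\mid\Def(E)\cap g(E)\subseteq E\}.\]
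\end{definition}

\subsection{Doubt Families}

The next definition mentions neither sentences nor support.

\begin{definition}[Doubt Family]
A doubt family of an AF $\af$ is a family $\cE\subseteq\ad(\af)$ that satisfies:
\begin{description}
\item[Extremes:] $\cE$ contains $\emptyset$ and all preferred extensions.
\item[Agreement:] If $E,E'\in\cE$, then $E\sqcap E'\in\cE$.
\item[Retreat:] If $E\in\cE$, and $D\subseteq E$ is admissible and defends no argument of $E\setminus D$, then $D\in\cE$.
\end{description}
\end{definition}

By Extremes, one may doubt everything or accept as much as possible. By Agreement, two agents with tenable positions can settle on the defensible part of what they share. By Retreat, an agent may move to a smaller admissible position if the arguments given up are no longer defended, since this calls for no new doubt.

\begin{example}
The conditions are independent. In the AF of Example~\ref{ex:museum}, let $T=\{a_1,a_2,a_4\}$. The family $\{\emptyset\}$ violates only Extremes. The family $\{\emptyset,\{a_1,a_4\},\{a_2,a_4\},T\}$ violates only Agreement, as it omits $\{a_4\}$. The family $\{\emptyset,\{a_1,a_2\},T\}$ violates only Retreat, as it omits $\{a_1\}$.
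\end{example}

\begin{theorem}\label{thm:main}
For an AF $\af=\langle A,\to\rangle$ and a family $\cE\subseteq2^A$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\cE=\wco(\sbaf)$ for a transparent instantiation $\sbaf$ of $\af$.
\item $\cE=\Coh(\af,g)$ for a commitment operator $g$.
\item $\cE$ is a doubt family of $\af$.
\end{enumerate}
In (i), the SBAF can be chosen so that no sentence is both a premise and a conclusion.
\end{theorem}

Thus no commitment operator explains more than SBAFs already do. The instantiation in our proof is in general not saturated, and it treats attacks as undercuts. Neither feature can be avoided in general.

\begin{example}\label{ex:chain}
Consider the AF $a\to b\to c$. It has no saturated instantiation. Indeed, a minimal argument attacks all its attackers, so $b$ is not minimal and attacks no minimal argument. Saturation would therefore require $m_{\Conc(b)}$, which would be a second attacker of $c$.

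Its doubt family $\{\emptyset,\{a,c\}\}$ requires that $\{a\}$ support $c$. Then $b$ cannot attack a premise of $c$, or it would attack $a$. Nor can it attack the conclusion of $c$, or $c$ would attack $b$. So $b$ undercuts $c$.
\end{example}

Although doubt does not produce every family in the gap, it crosses the gap one extension at a time.

\begin{proposition}\label{prop:steps}
The least doubt family of $\af$ is $\co(\af)\cup\{\emptyset\}$ and the greatest is $\ad(\af)$. If $\cE\subsetneq\cE'$ are doubt families of $\af$, then $\cE\cup\{E\}$ is a doubt family for some $E\in\cE'\setminus\cE$.
\end{proposition}

The last sentence of Theorem~\ref{thm:main} deserves a comment. The familiar kind of support runs from the conclusion of one argument to a premise of another. For weak coherence in transparent SBAFs, it can always be replaced by the mere sharing of premises. The replacement can, however, be exponentially larger.

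\begin{proposition}\label{prop:succinct}
For every $k\geq1$ there is a transparent SBAF with $3k+1$ arguments and $4k+2$ sentences with the following property. Every transparent SBAF that has the same AF and the same weakly coherent extensions, and in which no sentence is both a premise and a conclusion, has at least $2^k$ sentences.
\end{proposition}

\subsection{Verdicts}

In practice, we learn an agent's opinion on only a few positions.

\begin{definition}[Verdicts]
A set of verdicts on $\af$ is a pair $\langle\cP,\cN\rangle$ of disjoint subfamilies of $\ad(\af)$. Each member of $\cP\cup\cN$ counts as one verdict, and the set is total if $\cP\cup\cN=\ad(\af)$. An instantiation of $\af$ weakly (resp.\ strongly) explains the verdicts if all members of $\cP$ and no members of $\cN$ are weakly (resp.\ strongly) coherent in it.
\end{definition}

\begin{proposition}\label{prop:test}
Verdicts $\langle\cP,\cN\rangle$ are weakly explained by some transparent instantiation iff every $D\in\cN$ defends an argument $a\notin D$ that belongs to every $P\in\cP\cup\{\emptyset\}$ with $D\subseteq P$. This can be decided, and an explanation constructed, in polynomial time.

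If a total set of verdicts has no such explanation, then some subset of at most three verdicts has none.
\end{proposition}

The reasoning in Example~\ref{ex:museum} is an instance of this test, with $D=\{a_1\}$ and $P=\{a_1,a_2\}$.

\section{Doubt Families and Other Semantics}\label{sect:other}

We now relate doubt families to complete semantics and ask what becomes of the characterisation for the other frameworks and semantics of \cite{MVY}.

\subsection{Doubt and Complete Semantics}

On the same attack graph, weak coherence and complete semantics differ as soon as some argument is unattacked. We therefore read the question of a full correspondence between them \cite[Section~4.1]{MVY} as follows: is there an AF whose complete extensions are exactly the weakly coherent extensions of a given SBAF?

We treat the doubt about a sentence as an objection that can never be accepted, but must be answered. It is answered by committing to the sentence.

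\begin{definition}[Doubt Expansion]
Let $\sbaf$ instantiate $\af=\langle A,\to\rangle$. The doubt expansion $\af_{\sbaf}$ is obtained from $\af$ by adding, for each $s\in\Sent(A)$, an argument $d_s$ with the attacks
\[d_s\to d_s,\qquad d_s\to a\ \text{ if }s\in\Prem(a),\qquad a\to d_s\ \text{ if }s\in\Sent(a).\]
More generally, an AF $\af'$ is a conservative expansion of $\af$ if it contains $\af$ as an induced subgraph and $\ad(\af')=\ad(\af)$.
\end{definition}

\begin{example}
For the transparent SBAF of Example~\ref{ex:inst}, the argument $d_p$ is in mutual attack with both $a_1$ and $a_4$. The empty set now defends neither of them, while each of them defends the other. So a complete extension contains both or neither.
\end{example}

\begin{theorem}\label{thm:complete}
Let $\af$ be an AF.
\begin{enumerate}[label=(\alph*)]
\item If $\sbaf$ is a transparent instantiation of $\af$, then $\af_{\sbaf}$ is a conservative expansion of $\af$ and $\wco(\sbaf)=\co(\af_{\sbaf})$.
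\item A family $\cE$ is a doubt family of $\af$ iff $\emptyset\in\cE$ and $\cE=\co(\af')$ for some conservative expansion $\af'$ of $\af$.
\end{enumerate}
\end{theorem}

The equality in (a) is literal: no auxiliary arguments have to be removed from the extensions. The size of $\af_{\sbaf}$ is linear in that of $\sbaf$ together with its attacks. Moreover, every AF is a conservative expansion of itself. So when the attack graph is left free, weak coherence in transparent SBAFs expresses exactly those families of complete extensions that contain $\emptyset$. Without transparency, it expresses more.

\begin{example}\label{ex:nolattice}
Take arguments $b_1,\dots,b_5$ with distinct new conclusions and with premise sets $\{p\}$, $\{q\}$, $\{u\}$, $\{v\}$ and $\{p,q\}$, where $u$ and $v$ are undercutters of $b_5$. There are no attacks. The sets $\{b_1\}$, $\{b_2\}$, $\{b_1,b_2,b_3\}$ and $\{b_1,b_2,b_4\}$ are weakly coherent, but $\{b_1,b_2\}$ weakly forces $b_5$. Hence the two three-element extensions have no greatest lower bound among the weakly coherent extensions. This family is therefore not even order-isomorphic to the complete extensions of any AF.
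\end{example}

\subsection{Silent Undercutters and Strong Coherence}

One might hope to cover all SBAFs by adjusting our three conditions. The next result shows that no conditions will do whose violation is always witnessed by a bounded number of verdicts.

\begin{proposition}\label{prop:unbounded}
For every odd $\ell\geq5$ there is a total set of verdicts on an AF with $\ell+2$ arguments that no instantiation weakly explains, although any $\ell-1$ of the verdicts are weakly explained by some instantiation.
\end{proposition}

Unless $\mathrm{P}=\mathrm{NP}$, there is no efficient test of any other kind either. For strong coherence, transparency does not remove this difficulty.

\begin{theorem}\label{thm:hard}
Given an AF and an explicitly listed set of verdicts, it is NP-complete to decide whether they are
\begin{enumerate}[label=(\alph*)]
\item weakly explained by some instantiation;
\item strongly explained by some instantiation;
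\item strongly explained by some transparent instantiation.
\end{enumerate}
All three problems remain NP-hard for symmetric AFs and total sets of verdicts.
\end{theorem}

For total verdicts the input lists every admissible set, so the hardness does not come from computing extensions. It comes from choosing, for each untenable position, an argument that it forces. These choices constrain each other like the colours of adjacent vertices.

\subsection{Doubt and Language Extensions}

From the language perspective, the roles are reversed. The sentences and their incompatibilities are given, and we ask what a suitable choice of arguments can achieve.

\begin{definition}[Incompatibility Graph]
The incompatibility graph of an SBAF is the symmetric AF on $\Sent(A)$ in which $s$ attacks $t$ iff $s\perp t$.
\end{definition}

The admissible sets of this AF are the compatible sets of sentences.

\begin{theorem}\label{thm:language}
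Let $\cG=\langle V,\perp\rangle$ be a symmetric AF and $\cS$ a family of compatible subsets of $V$.
\begin{enumerate}[label=(\alph*)]
\item $\cS$ is the family of weakly adequate extensions of a strongly saturated SBAF with incompatibility graph $\cG$ iff $\cS$ is a doubt family of $\cG$. If $\perp$ is irreflexive, this holds iff $\cS$ contains $\emptyset$ and all maximal compatible sets and is closed under intersection.
\item $\cS$ is the family of strongly adequate extensions of an SBAF with incompatibility graph $\cG$ iff $\emptyset\in\cS$ and, in case $V$ is compatible, $V\in\cS$. The SBAF can be chosen strongly saturated.
\end{enumerate}
\end{theorem}

So in strongly saturated frameworks the two readings of support are far apart. Under the weak reading, no choice of arguments can exclude a maximal compatible set. Under the strong reading, any collection of non-empty proper subsets of $V$ can be excluded without affecting the others.

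\section{Related Approaches}\label{sect:related}

\subsection{Abstract Argumentation}

The systematic study of which families of extensions a semantics can produce is due to Dunne et al.\ \cite{DDLW}, and Linsbichler et al.\ \cite{LPS} treat several richer formalisms. There, the attacks are chosen to fit the family. In Theorem~\ref{thm:main}, both are given and only the content of the arguments is chosen. Baumann et al.\ \cite{BLW} study semantics lying between two known ones, with a view to strong equivalence.

Two ingredients of doubt families are known. The operation $\sqcap$ is the extension-based form of the sceptical aggregation operator of Caminada and Pigozzi \cite{CP}. The sets $D$ in Retreat are the complete extensions relative to $E$ in the sense of Baroni et al.\ \cite{BGG}.

The closest precedent for Theorem~\ref{thm:complete}(a) is the translation of admissible into complete semantics by Dvo\v{r}\'ak and Woltran \cite{DW}, which puts each argument in mutual attack with a self-attacking copy. This is essentially the doubt expansion for the case where each argument has one premise of its own. Our results show what happens when such auxiliary arguments are shared, and that no other conservative expansion yields a further family containing $\emptyset$.

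\subsection{Bipolar and Structured Argumentation}

M\"uller, Vesic and Yun \cite{MVY} show that complete extensions are weakly coherent and that the maximal weakly coherent extensions are the preferred ones. The necessity of Extremes is thus theirs, and our Lemma~\ref{lem:transparent} adapts their Lemma~7. Support through shared premises also appears as exhaustiveness in \cite{UPRT}. Closure under arguments that are both supported and defended appears in \cite{BRU}, with a different notion of defence. Encoding support by auxiliary arguments goes back at least to \cite{Boella}. The role of maximal compatible sets in Theorem~\ref{thm:language}(a) parallels that of maximal consistent sets in logic-based argumentation \cite{Cayrol}.

Two of our techniques come from other fields. Without attacks, Theorem~\ref{thm:main} reduces to the standard representation of a closure system by an incidence relation \cite{GW}, on which Lemma~\ref{lem:canonical} is based. The use of vertices and edges as examples of opposite sign in Theorem~\ref{thm:hard} follows Pitt and Valiant's reduction of graph colouring to a learning problem \cite{PV}.

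\section{Conclusion}

We asked which families of positions doubt can explain. For weak coherence in transparent SBAFs, they are the families satisfying Extremes, Agreement and Retreat. The same conditions describe arbitrary commitment operators, complete semantics in conservative expansions where $\emptyset$ is complete, and weak adequacy in strongly saturated SBAFs. They also make the model testable: Proposition~\ref{prop:test} decides whether a subject's verdicts fit some transparent SBAF, without any knowledge of their tacit premises.

Some narrower classes remain to be understood. For saturated instantiations of a given AF, and for instantiations without undercutters, our conditions are necessary, but Example~\ref{ex:chain} shows that they are not sufficient. We also leave open the characterisation of weakly adequate families outside strongly saturated SBAFs.

\newpage
\appendix
\section{Proofs}

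\begin{lemma}\label{lem:transparent}
In a transparent SBAF, an admissible set $E$ weakly forces $a\notin E$ iff $E$ supports and defends $a$.
\end{lemma}
\begin{proof}
Suppose that $E$ defends $a$ and that some $e\in E$ contains an undercutter $u$ of $a$. It suffices to derive a contradiction. If $u=\Conc(e)$, then $e\to a$, so $E$ attacks $e$ and is not conflict-free. Otherwise $u$ is a premise of $e$, so $m_u\in A$ by transparency. As $m_u\to a$, some $c\in E$ attacks $m_u$. Since $m_u$ has no undercutters, $\Conc(c)\perp u$. Then $c\to e$, and again $E$ is not conflict-free.
\end{proof}

\begin{lemma}\label{lem:witness}
Let $\cE$ be a doubt family of $\af$ and $D\in\ad(\af)\setminus\cE$. Then some $a\in\Def(D)\setminus D$ belongs to every member of $\cE$ that includes $D$.
\end{lemma}
\begin{proof}
The family $\{E\in\cE\mid D\subseteq E\}$ is non-empty by Extremes. As $D$ is admissible, $D\subseteq E\cap E'$ implies $D\subseteq E\sqcap E'$. By Agreement, this finite family is therefore closed under $\sqcap$ and has a least member $E_0$. Since $D\notin\cE$, Retreat implies that $D$ defends some $a\in E_0\setminus D$.
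\end{proof}

\begin{lemma}\label{lem:canonical}
Let $\af=\langle A,\to\rangle$ be an AF and $\emptyset\in\cP\subseteq2^A$. One can construct in polynomial time a transparent instantiation $\sbaf_{\cP}$ of $\af$ in which no sentence is both a premise and a conclusion, and in which $E$ supports $a$ iff $a$ belongs to every member of $\cP$ that includes $E$.
\end{lemma}
\begin{proof}
Take sentences $p_P$ for $P\in\cP$ and $c_a$ for $a\in A$. Put
\[\Prem(a)=\{p_P\mid P\in\cP,\ a\notin P\},\qquad\Conc(a)=c_a,\]
and let $c_a\perp n(b)$ iff $a\to b$ in $\af$. Every argument has the premise $p_\emptyset$, the arguments are distinct, and none is minimal. The attacks are those of $\af$. No premise is an undercutter, so the SBAF is transparent. Finally, $p_P\in\Sent(E)$ iff $E\not\subseteq P$. Hence $E$ supports $a$ iff $E\not\subseteq P$ for every $P\in\cP$ with $a\notin P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
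(i)$\Rightarrow$(ii). Let $g(E)$ be the set of arguments that $E$ supports. This function is monotone, and $g(\emptyset)=\emptyset$ because premise sets are non-empty. By Lemma~\ref{lem:transparent}, $\wco(\sbaf)=\Coh(\af,g)$.

(ii)$\Rightarrow$(iii). Since $\Def$ and $g$ are monotone,
\begin{equation}\label{eq:mono}
D\subseteq E\in\cE\quad\text{implies}\quad\Def(D)\cap g(D)\subseteq E.
\end{equation}
\begin{description}
\item[Extremes:] We have $\emptyset\in\cE$ as $g(\emptyset)=\emptyset$. Preferred extensions are complete and hence in $\cE$.
\item[Agreement:] Let $E,E'\in\cE$, $D=E\sqcap E'$ and $a\in\Def(D)\cap g(D)$. By \eqref{eq:mono}, $a\in E\cap E'$. By the fundamental lemma, $D\cup\{a\}$ is an admissible subset of $E\cap E'$, so $a\in D$. Thus $D\in\cE$.
\item[Retreat:] For $D$ and $E$ as in the condition, \eqref{eq:mono} gives $\Def(D)\cap g(D)\subseteq\Def(D)\cap E\subseteq D$. Thus $D\in\cE$.
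\end{description}

(iii)$\Rightarrow$(i). Take $\sbaf_{\cE}$ from Lemma~\ref{lem:canonical}. A member of $\cE$ is admissible and supports only its own arguments, so it is weakly coherent. An admissible $D\notin\cE$ defends and supports the argument $a\notin D$ given by Lemma~\ref{lem:witness}. By Lemma~\ref{lem:transparent}, it is not weakly coherent. The choice of $\sbaf_{\cE}$ also gives the last claim of the theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:steps}]
The commitment operator with constant value $\emptyset$ yields $\ad(\af)$. The one with $g(E)=A$ for all $E\neq\emptyset$ yields $\co(\af)\cup\{\emptyset\}$. So both are doubt families. Every doubt family contains each complete extension $D$, by Retreat applied to a preferred $E\supseteq D$.

For the second claim, let $E$ be $\subseteq$-minimal in $\cE'\setminus\cE$. Any set that Agreement or Retreat requires on account of $E$ is a subset of $E$ and lies in $\cE'$. By minimality, it lies in $\cE\cup\{E\}$.
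\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:succinct}]
Take $a_i=\ar{p_i}{s_i}$, $b_i=\ar{q_i}{t_i}$ and $e_i=\ar{s_i,t_i}{u}$ for $1\leq i\leq k$, together with $z=\ar{u}{w}$. There are no incompatibilities. Call a set a \emph{selection} if it consists of exactly one argument from each pair $\{a_i,b_i\}$. All $2^k$ selections are weakly coherent. A weakly coherent set containing both $a_i$ and $b_i$ contains $e_i$ and hence $z$.

Now consider any SBAF as in the statement. By Lemma~\ref{lem:transparent}, no selection $E$ supports $z$ in it, so we can choose $r_E\in\Prem(z)\setminus\Sent(E)$. Suppose that $r_E=r_{E'}=r$ for distinct selections, and let $C=\{a\mid r\notin\Sent(a)\}$. An argument supported by $C$ does not have $r$ as a premise, and $r$ is not a conclusion, so that argument lies in $C$. As there are no attacks, $C$ is weakly coherent. But $C$ includes $E\cup E'$, and hence some pair $\{a_i,b_i\}$, while $z\notin C$. This is a contradiction, so the $2^k$ sentences $r_E$ are distinct.
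\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Suppose a transparent instantiation weakly explains the verdicts. Each $D\in\cN$ weakly forces some $a\notin D$. Any $P\in\cP\cup\{\emptyset\}$ with $D\subseteq P$ is weakly coherent and supports and defends $a$. By Lemma~\ref{lem:transparent}, $a\in P$.

Conversely, suppose the condition holds, and take $\sbaf_{\cP\cup\{\emptyset\}}$. Members of $\cP$ support only their own arguments and are thus weakly coherent. Each $D\in\cN$ supports and defends some $a\notin D$ and is thus not weakly coherent. Both the test and the construction take polynomial time.

Finally, if total verdicts have no transparent weak explanation, then $\cP$ is not a doubt family, by Theorem~\ref{thm:main}. A violation of Extremes, Retreat or Agreement consists of one, two or three verdicts respectively. By Theorem~\ref{thm:main} again, no transparent instantiation weakly explains these verdicts.
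\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
(a) The new arguments attack themselves, so $\af$ and $\af_{\sbaf}$ have the same conflict-free sets. A set $E\subseteq A$ attacks $d_s$ iff $s\in\Sent(E)$. Hence $E$ defends $a\in A$ in $\af_{\sbaf}$ iff it defends $a$ in $\af$ and supports $a$. Every set supports its own members, so the two AFs have the same admissible sets. By the fundamental lemma, an admissible set defends no $d_s$. It is therefore complete in $\af_{\sbaf}$ iff it contains every argument that it both supports and defends in $\af$. By Lemma~\ref{lem:transparent}, this is weak coherence.

(b) One direction follows from (a) and Theorem~\ref{thm:main}. For the other, let $\af'$ be a conservative expansion with $\emptyset\in\co(\af')$, and let $\Def'$ be its defence function. Then $g(E)=\Def'(E)\cap A$ is a commitment operator on $\af$. If $E$ is admissible, so is $\Def'(E)$, and hence $\Def'(E)\subseteq A$. As $\af$ is an induced subgraph of $\af'$ and $E\subseteq A$, it follows that $\Def'(E)\subseteq\Def(E)$. Thus $\Def(E)\cap g(E)=\Def'(E)$ for all admissible $E$. So $\co(\af')=\Coh(\af,g)$, which is a doubt family by Theorem~\ref{thm:main}.
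\end{proof}

\begin{lemma}\label{lem:between}
In any SBAF, if $D$ and $D'$ both weakly (resp.\ strongly) force $a$ and $D\subseteq E\subseteq D\cup D'$, then $E$ weakly (resp.\ strongly) forces $a$.
\end{lemma}
\begin{proof}
We have $a\notin E$. Support and defence pass from $D$ to $E$. Finally, $\Sent(E)\subseteq\Sent(D)\cup\Sent(D')$ contains no undercutter of $a$.
\end{proof}

In the next two constructions, $H$ is a triangle-free simple graph with vertex set $V$ in which every vertex has degree at least two. Its cliques are $\emptyset$, the single vertices and the edges.

For $k\geq2$, let $\af_{H,k}$ have the arguments $V\cup\{z_1,\dots,z_k\}$. Distinct non-adjacent vertices attack each other, and there are no other attacks. The admissible sets are the unions of a clique with a subset of $\{z_1,\dots,z_k\}$. Let $\cN_{H,k}=\{\{v\}\mid v\in V\}$, and let $\cP_{H,k}$ consist of all other admissible sets.

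\begin{lemma}\label{lem:weakcolour}
If some instantiation of $\af_{H,k}$ weakly explains $\langle\cP_{H,k},\cN_{H,k}\rangle$, then $H$ is $k$-colourable.

Conversely, if $U\subseteq V$ induces a $k$-colourable subgraph, then $\af_{H,k}$ has an instantiation whose weakly coherent extensions are exactly the admissible sets other than the sets $\{v\}$ with $v\in U$.
\end{lemma}
\begin{proof}
We first check that $\{v\}$ defends no vertex $u\neq v$. If $u$ is not adjacent to $v$, then $v$ attacks $u$ and does not attack itself. If $u$ is adjacent to $v$, take another neighbour $w$ of $v$. As $H$ has no triangle, $w$ attacks $u$, and $v$ does not attack $w$.

So in any weak explanation, each $\{v\}$ weakly forces some $z_i$. Give $v$ such an $i$ as its colour. If adjacent vertices $u,v$ had the same colour $i$, then $\{u,v\}\in\cP_{H,k}$ would weakly force $z_i$ by Lemma~\ref{lem:between}. Hence the colouring is proper.

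For the converse, let $\gamma:U\to\{1,\dots,k\}$ be a proper colouring. Put
\begin{align*}
v&=\ar{p_v,x_{\gamma(v)}}{c_v}&&\text{for }v\in U,\\
v&=\ar{p_v,x_1,\dots,x_k}{c_v}&&\text{for }v\in V\setminus U,\\
z_i&=\ar{x_i}{y_i}&&\text{for }1\leq i\leq k.
\end{align*}
Let $c_u\perp c_v$ for distinct non-adjacent $u,v$, and $x_j\perp n(z_i)$ for $j\neq i$. No $x_j$ is a conclusion, so this instantiates $\af_{H,k}$. No vertex $v$ is ever forced, since $p_v$ occurs only in $v$. An admissible $E$ weakly forces $z_i$ iff $z_i\notin E$ and $\Sent(E)\cap\{x_1,\dots,x_k\}=\{x_i\}$. This holds iff $E$ is a non-empty clique of vertices of $U$ that all have colour $i$, that is, iff $E=\{v\}$ for some $v\in U$ with $\gamma(v)=i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unbounded}]
Let $H$ be the cycle of length $\ell$ and $k=2$. By Lemma~\ref{lem:weakcolour}, the verdicts $\langle\cP_{H,2},\cN_{H,2}\rangle$ have no weak explanation. Any $\ell-1$ of them omit the verdict on some $\{v_0\}$. The path on $U=V\setminus\{v_0\}$ is $2$-colourable, so the second part of the lemma explains all other verdicts.
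\end{proof}

Under strong coherence, a position can force arguments it does not defend, so every argument can serve as a colour. We overcome this by asking for many colourings with disjoint sets of colours.

Take a smallest non-empty set $J$ of new arguments such that $m=2^{|J|-1}$ exceeds $|V|+|J|$. Then $m=O(|V|+1)$, and $J$ has $m$ subsets of even size. Let $\af_H$ have the arguments $V\cup J\cup Z$, where
\[Z=\{z_{X,i}\mid X\subseteq J,\ |X|\text{ even},\ 1\leq i\leq3\}.\]
There are $|V|+|J|+3m<4m$ arguments. Distinct non-adjacent vertices attack each other, and each member of $Z$ attacks and is attacked by every argument, itself included. There are no other attacks. The admissible sets are the sets $Q\cup Y$ with $Q$ a clique and $Y\subseteq J$. Let $\cN_H$ consist of those with $|Q|=1$ and $|Y|$ even, and let $\cP_H$ consist of the others.

\begin{lemma}\label{lem:strongcolour}
If some instantiation of $\af_H$ strongly explains $\langle\cP_H,\cN_H\rangle$, then $H$ is $3$-colourable. If $H$ is $3$-colourable, then some transparent instantiation strongly explains these verdicts.
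\end{lemma}
\begin{proof}
Take a strong explanation. For $v\in V$ and $X\subseteq J$ of even size, choose an argument $f(v,X)$ that $\{v\}\cup X$ strongly forces. Suppose $f(v,X)=f(u,Y)$. If $X\neq Y$, we may assume by symmetry that there is some $j\in Y\setminus X$. By Lemma~\ref{lem:between}, $\{v\}\cup X\cup\{j\}$ then strongly forces the same argument, although it lies in $\cP_H$. So $X=Y$. If $u$ and $v$ were adjacent, the same lemma would apply to $\{u,v\}\cup X\in\cP_H$.

Thus the $m$ functions $f(\cdot,X)$ are proper colourings of $H$ with pairwise disjoint ranges. There are fewer than $4m$ arguments, so one of them uses at most three colours.

Conversely, let $\gamma:V\to\{1,2,3\}$ be a proper colouring. For $v\in V$, $j\in J$ and $z_{X,i}\in Z$, put
\[v=\ar{p_v,x_{\gamma(v)}}{c_v},\qquad j=\ar{p_j}{c_j},\qquad z_{X,i}=\langle\{x_i\}\cup\{p_j\mid j\in X\},w\rangle.\]
The incompatibilities are as follows.
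\begin{itemize}
\item $c_u\perp c_v$ for distinct non-adjacent vertices $u,v$.
\item $w\perp c_a$ for all $a\in V\cup J$, and $w\perp n(z)$ for all $z\in Z$.
\item $c_v\perp n(z_{X,i})$ if $\gamma(v)\neq i$, and $c_j\perp n(z_{X,i})$ if $j\notin X$.
\end{itemize}
This instantiates $\af_H$, and it is transparent because no premise is an undercutter. An admissible set $Q\cup Y$ supports no $a\in V\cup J$ outside itself, since it lacks $p_a$. It supports $z_{X,i}$ iff $Q$ has a vertex of colour $i$ and $X\subseteq Y$. Its sentences include no undercutter of $z_{X,i}$ iff $Q$ has no vertex of another colour and $Y\subseteq X$. As $\gamma$ is proper, $Q\cup Y$ strongly forces some argument iff $|Q|=1$ and $|Y|$ is even.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{Hardness.} Deciding $3$-colourability of triangle-free graphs is NP-complete \cite{MP}. Repeatedly deleting vertices of degree at most one does not affect $3$-colourability, so we may assume that $H$ is as above. Lemma~\ref{lem:weakcolour}, with $k=3$ and $U=V$, gives (a). Lemma~\ref{lem:strongcolour} gives (b) and (c). In both constructions the AF is symmetric, and the verdicts are total and can be listed in polynomial time.

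\emph{Membership.} Coherence of a given set, transparency and the attack relation can all be checked in polynomial time. It thus suffices to shrink any explanation to polynomial size. Form a set $W$ of sentences by taking
\begin{itemize}
\item the conclusion and two premises of each argument (or its only premise);
\item for any two arguments with different premise sets, a sentence on which these differ;
\item for each attack $a\to b$, a sentence of $b$ incompatible with $\Conc(a)$, if there is one;
\item for each $P\in\cP$ and $a\in A$, a premise of $a$ outside $\Sent(P)$ if there is one, and an undercutter of $a$ in $\Sent(P)$ if there is one.
\end{itemize}
Then $|W|=O(|A|^2+|A|\,|\cP|)$. Replace each $\Prem(a)$ by $\Prem(a)\cap W$, let each argument keep its name, and restrict the language to $W$ and these names. The first two items ensure that the arguments stay well-formed and distinct and that the same ones are minimal. Hence transparency is preserved if it held. The third item preserves the attacks.

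Each $\Sent(E)$ is replaced by $\Sent(E)\cap W$. So no support is lost and no set gains an undercutter, and members of $\cN$ still force an argument. By the fourth item, members of $\cP$ still force none.
\end{proof}

For an SBAF with incompatibility graph $\cG=\langle V,\perp\rangle$ and for $S\subseteq V$, let $N(S)$ be the set of sentences in $V$ that are incompatible with a member of $S$. Note that $S$ defends $s$ in $\cG$ iff $N(\{s\})\subseteq N(S)$. For an argument $a$, let $T(a)$ consist of $N(\Sent(a))$ and the undercutters of $a$ in $V$. Put
\[h(S)=\{\Conc(a)\mid a\in A,\ \Prem(a)\subseteq S,\ T(a)\subseteq N(S)\}.\]

\begin{lemma}\label{lem:adequate}
In a strongly saturated SBAF, a compatible set $S\subseteq V$ is weakly adequate iff $h(S)\subseteq S$.
\end{lemma}
\begin{proof}
We first show that $\Init(S)$ defends $a$ iff $T(a)\subseteq N(S)$.
\begin{description}
\item[$\Rightarrow$:] Let $t\in T(a)$. By strong saturation $m_t\in A$, and $m_t\to a$. So some $c\in\Init(S)$ attacks $m_t$. This means $\Conc(c)\perp t$, where $\Conc(c)\in S$.
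\item[$\Leftarrow$:] Let $b\to a$. Then $\Conc(b)\in T(a)$, so $\Conc(b)\perp s$ for some $s\in S$. By strong saturation $m_s\in A$, and $m_s\to b$. The set $\{m_s\}$ is conflict-free since $S$ is compatible, and it attacks all its attackers. As $m_s$ has no undercutters, $m_s\in\Init(S)$.
\end{description}

Let $R=\sarg(S)\cap\Def(\Init(S))$. Since $S\cap N(S)=\emptyset$, an argument with $T(a)\subseteq N(S)$ has no undercutter in $S$. So $h(S)$ is exactly the set of conclusions of $R$. Moreover, $\Init(S)\subseteq R\subseteq\warg(S)$, and $R$ is admissible by the fundamental lemma.

If $S$ is weakly adequate, then $h(S)\subseteq\Sent(\warg(S))\subseteq S$. Conversely, let $h(S)\subseteq S$. Then $R$ is an admissible subset of $\{a\in\sarg(S)\mid\Sent(a)\subseteq S\}$, so $R=\Init(S)$. Hence $\Init(S)$ is a fixpoint and equals $\warg(S)$, which gives $\Sent(\warg(S))\subseteq S$.
\end{proof}

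\begin{proof}[Proof of Theorem~\ref{thm:language}]
(a) Take a strongly saturated SBAF with incompatibility graph $\cG$. The function $h$ is a commitment operator on $\cG$. Since $N(\{\Conc(a)\})\subseteq T(a)$, every member of $h(S)$ is defended by $S$ in $\cG$. By Lemma~\ref{lem:adequate}, the weakly adequate extensions therefore form $\Coh(\cG,h)$. This is a doubt family by Theorem~\ref{thm:main}.

Conversely, let $\cS$ be a doubt family of $\cG$. For each compatible $D\notin\cS$, Lemma~\ref{lem:witness} gives a sentence $s_D\notin D$ that is defended by $D$ and lies in every member of $\cS$ including $D$. Note that $D\neq\emptyset$. Let $A$ consist of the arguments $\langle D,s_D\rangle$ and of $m_s$ for all $s\in V$, with no undercutters. This SBAF is strongly saturated and has incompatibility graph $\cG$. Every $S\in\cS$ contains the conclusion of each argument whose premises it contains, so $h(S)\subseteq S$. For compatible $D\notin\cS$, we have $T(\langle D,s_D\rangle)=N(D)\cup N(\{s_D\})=N(D)$, so $s_D\in h(D)\setminus D$. By Lemma~\ref{lem:adequate}, the weakly adequate extensions are exactly the members of $\cS$.

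Now let $\perp$ be irreflexive. As $\cG$ is symmetric, the conditions listed in the theorem are Extremes and Agreement, and we must derive Retreat from them. Let $D\subseteq S\in\cS$, where $D$ defends no member of $S\setminus D$. For each $s\in S\setminus D$ there is some $t\perp s$ with $t\notin N(D)$. By irreflexivity, $D\cup\{t\}$ is compatible. Extend it to a maximal compatible set $M_s$, which cannot contain $s$. Then $D$ is the intersection of $S$ with all the $M_s$, so $D\in\cS$.

(b) The empty set is always strongly adequate, since $\sarg(\emptyset)=\emptyset$. If $V$ is compatible, then no argument of $\sarg(V)$ is attacked, so $V$ is strongly adequate too.

Conversely, let $\cS$ satisfy the two conditions. Every compatible $D\notin\cS$ is then a non-empty proper subset of $V$. Choose $t_D\in V\setminus D$, and let $a_D=\langle D,t_D\rangle$ have exactly the undercutters $V\setminus D$. Let $A$ consist of these arguments and of $m_s$ for all $s\in V$. This SBAF is strongly saturated and has incompatibility graph $\cG$. For $S\subseteq V$, we have $a_D\in\sarg(S)$ iff $S=D$. So no such $D$ is strongly adequate, as $t_D\notin D$. For $S\in\cS$, we get $\sarg(S)=\{m_s\mid s\in S\}$. Each of these arguments attacks all its attackers and has its only sentence in $S$, so $S$ is strongly adequate.
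\end{proof}

\end{document}
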